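\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}

\newcommand{\sX}{\mathsf{X}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\PM}{\mathsf{P}}
\newcommand{\RF}{\mathsf{F}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Vc}{\widetilde{\mathrm{V}}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\pitil}{\widetilde{\pi}}
\newcommand{\nubar}{\overline{\nu}}
\newcommand{\Lbar}{\overline{\Lambda}}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{Pseudo-marginal averaging is optimal, up to a constant,\\ among exact reversible samplers}
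\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider reversible Markov chain Monte Carlo algorithms that see a target density only through independent, non-negative, unbiased estimators, and that remain exact when the law of those estimators changes. Such an algorithm may keep an arbitrary memory and may combine the estimators in any way. Suppose that it accepts or rejects one candidate per iteration using $m$ estimators. Under a mild stability condition, we show that its continuous-time asymptotic variance is at least $1/8$ of that of the pseudo-marginal algorithm that averages $m$ estimators, and at least $1/(4m)$ of that of the pseudo-marginal algorithm that uses one. The bounds hold on any non-atomic space, for every target, proposal density, noise distribution and test function. We extend them to algorithms that use several candidates, update their memory without moving, or spread their effort unevenly, and we identify a natural class within which averaging is exactly optimal. The proof recovers a hidden pseudo-marginal weight from exactness alone.
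\end{abstract}

\section{Introduction}

When a posterior density $\pi$ cannot be evaluated but has a non-negative unbiased estimator, up to a constant, the usual way of exploring it is the pseudo-marginal algorithm \citep{Beaumont,AR}. The noise can be reduced by averaging $m$ estimators, and \cite{AV} showed that asymptotic variances then decrease with $m$. \cite{BPSW}, for two-valued estimators, and \cite{STL}, in general, showed that they decrease essentially no faster than $1/m$. Per estimator, therefore, little is gained by averaging.

These results compare averages with other averages. They do not say whether the poor return is a defect of averaging or a limit on what can be done with the estimators at all. There are many other exact ways of spending them. One can screen a candidate with a pilot estimate, choose the sample size sequentially, draw new estimators at the current point, maintain a pool of old ones, or run a Bernoulli factory. Could one of these schemes, or one not yet invented, be much better than averaging on some problem?

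When $\pi$ can be evaluated, the corresponding question is answered by \cite{Peskun} and \cite{Tierney} for one candidate, and by \cite{PZ} for several. Their arguments compare kernels with a common invariant distribution. The embedding of \cite{STL} and the martingale coupling of \cite{AV} manufacture such a distribution from explicit descriptions of the two algorithms. An arbitrary algorithm comes with no such description, and its state need not contain anything resembling a weight. Lower bounds for whole classes of algorithms are available for data subsampling. \cite{ZCD} give a bound for memoryless algorithms in the worst case over targets, and \cite{JPS} study large-data regimes. We know of no earlier comparison with the pseudo-marginal algorithm that allows arbitrary memory and holds problem by problem.

In this article we prove such a comparison for reversible algorithms. With the same proposal and the same number of estimators, an exact accept--reject algorithm cannot improve on averaging by a factor of more than $8$. Per estimator, it cannot improve on the single-estimator algorithm by a factor of more than $4$. An algorithm whose effort depends on its state can do better than this, but it is then matched, again within a factor of $4$, by a single-estimator pseudo-marginal process that spreads its effort in a corresponding way. We also give two classes in which the constant is $1$.

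The idea is to make the largest values of the estimator rare on a small set. An exact algorithm must respond by spending less time there, and detailed balance dictates which of its states lose their mass. This attaches to every state a random level that behaves like a pseudo-marginal weight: it can rise only about as often as large estimates are observed. Hardy's inequality turns this into a comparison of Dirichlet forms. Perturbing the law of the estimators is also the device behind the impossibility results of \cite{JT}.

We write $x\wedge y=\min\{x,y\}$, $x_+=\max\{x,0\}$ and $\E(Y;A)=\E(Y1_A)$. The integral of $g$ against a measure $\mu$ is $\mu(g)$. All state spaces are standard Borel, and densities on the parameter space $\sX$ are taken with respect to a $\sigma$-finite, non-atomic measure $\md x$. Test functions $\phi\in L^2(\pi)$ depend on $x$ alone.

\section{Main results}

\subsection{Asymptotic variances and Dirichlet forms}

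Let $P$ be a $\mu$-reversible kernel whose stationary chain has positions $X_i\sim\pi$. Define
\[
\V(\phi,P)=\lim_{n\to\infty}\var\Big\{n^{-1/2}\sum_{i=1}^n\phi(X_i)\Big\},\qquad
\Vc(\phi,P)=\V(\phi,P)+\var_\pi(\phi).
\]
The second quantity is the asymptotic variance of the chain run on a unit-rate Poisson clock \citep{STL}. The two are close whenever the chain mixes slowly. If $\pi(\phi)=0$, the spectral theorem gives the standard formula \citep{KV,CPS}
\begin{equation}\label{eq.var}
\Vc(\phi,P)=2\sup_g\{2\mu(\phi g)-\Dir_P(g)\},\qquad
\Dir_P(g)=\frac12\int\mu(\md\sigma)P(\sigma,\md\sigma')\{g(\sigma')-g(\sigma)\}^2 .
\end{equation}
The supremum is over bounded $g$ and may be infinite. The formula also holds for a reversible jump process with finite mean jump rate, with $P$ replaced by its rate kernel.

\subsection{Exact samplers using unbiased estimators}

An \emph{oracle} is a Markov kernel $\nu$ from $\sX$ to $[0,\infty)$. A \emph{call} at $x$ returns a fresh estimator with law $\nu_x$ and finite mean $\gamma(x)$. We require $0<\int\gamma(x)\,\md x<\infty$, and the \emph{target} of the oracle is $\pi\propto\gamma$. We represent the estimator as $z_x(U)$, where $z_x(u)=\inf\{t\ge0:\nu_x(t,\infty)\le u\}$ and the \emph{rank} $U$ is uniform on $(0,1)$. Small ranks correspond to large estimates.

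Let $B\subseteq\sX$ be measurable, and let $h$ be a probability density on $(0,1)$ that is bounded away from $0$ and $\infty$. The \emph{tilted} oracle $\nu^{B,h}$ draws its rank from $h$ when $x\in B$, and is otherwise the same as $\nu$. Tilting changes the target. It does not change the support of the estimator, or which of its moments are finite.

A \emph{sampler} has a state $\sigma$ in a space $\sS$, and a measurable function of the state gives its \emph{position} $x\in\sX$. The rest of the state is its memory. In one iteration it makes calls at points $Y_1,\ldots,Y_N$ and then outputs a new state. The points, the decision to stop and the output may depend on the current state, on internal randomness and on the estimates returned so far. They do not otherwise depend on the oracle. We fix the true oracle $\nu$ and write $P$ for the resulting kernel.

\begin{assumption}[exactness]\label{a.exact}
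Under $\nu$, and under each $\nu^{B,h}$, the sampler is reversible with respect to a distribution, $\Pi$ or $\Pi^{B,h}$ respectively, whose position marginal is the target of that oracle. An iteration started from this distribution terminates almost surely.
\end{assumption}

\begin{assumption}[stability]\label{a.stable}
For each $h$, $\Pi^{B,h}\to\Pi$ in total variation as $\pi(B)\to0$.
\end{assumption}

\begin{assumption}[calls]\label{a.calls}
The sampler moves only to points at which it has made a call in the current iteration. Under $\nu$, from a state $\sigma$ with position $x$, the expected number of calls in a set $A\not\ni x$ has the form $\int_An(\sigma,x')\,\md x'$, and $\iint n(\sigma,x')\,\md x'\,\Pi(\md\sigma)<\infty$.
\end{assumption}

Assumption~\ref{a.stable} excludes a sampler whose stationary memory simply contains the target. It holds for every \emph{local} sampler, meaning one for which the stationary law of the state, given the position $x$, depends on the oracle only through $\nu_x$. By Assumption~\ref{a.calls}, the next position has a density $j(\sigma,x')\le n(\sigma,x')$ away from $x$.

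We say that the sampler has \emph{cap} $m_0$ if it never makes more than $m_0$ calls at its current position in one iteration. It is of \emph{accept--reject} type if its state is unchanged whenever its position is. Given a proposal kernel $Q$ with density $q$ and numbers $k,m>0$, the sampler has \emph{budget} $(Q,k,m)$ if it has a cap $m_0\le m$ and, for $\Pi$-almost every $\sigma$,
\begin{equation}\label{eq.budget}
j(\sigma,x')\le k\,q(x,x'),\qquad n(\sigma,x')\le k\,(m-m_0)\,q(x,x').
\end{equation}
Thus $k$ counts candidates. A sampler that draws one candidate $x'\sim Q(x,\cdot)$, and then makes up to $m_0$ calls at $x$ and up to $m-m_0$ calls at $x'$, has budget $(Q,1,m)$. The number of calls at $x'$ may also be unbounded, provided that its mean given $\sigma$ and $x'$ is at most $m-m_0$ under the true oracle.

\subsection{Comparison with the pseudo-marginal algorithm using averages}

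For an integer $s\ge1$, let $\nubar_x$ be the law of the average of $s$ independent estimators at $x$. From $(x,w)$, the pseudo-marginal kernel $\PM_s$ proposes $x'\sim Q(x,\cdot)$ and $w'\sim\nubar_{x'}$, and accepts with probability
\[
1\wedge\frac{w'q(x',x)}{w\,q(x,x')}.
\]
The refreshment kernel $\RF_s$ \citep[cf.][]{MDO} keeps $x$, proposes $w'\sim\nubar_x$ and accepts with probability $1\wedge(w'/w)$. Both are reversible with respect to $\pitil(\md x,\md w)\propto w\,\nubar_x(\md w)\,\md x$. Theorem~1 of \cite{STL} states that $\Vc(\phi,\PM_s)\le(m/s)\Vc(\phi,\PM_m)$ for $s\le m$. Our main result replaces $\PM_m$ by an arbitrary exact sampler.

\begin{theorem}\label{t.main}
Let a sampler satisfy Assumptions~\ref{a.exact}--\ref{a.calls} and have budget $(Q,k,m)$. Set $c_1=m$, and $c_s=1+m/s$ for $s\ge2$. The following hold for every $s\ge1$ and every $\phi\in L^2(\pi)$.
\begin{enumerate}
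\item If the sampler is of accept--reject type, or if $m_0=0$, then
\[
\Vc(\phi,\PM_s)\le4\,k\,c_s\,\Vc(\phi,P).
\]
\item In all cases, the mixture $\PM_s^*=(k\PM_s+\RF_s)/(k+1)$ satisfies
\[
\Vc(\phi,\PM_s^*)\le4\,(k+1)\,c_s\,\Vc(\phi,P).
\]
\end{enumerate}
\end{theorem}

For an accept--reject sampler with one candidate and integer $m$, this gives
\begin{equation}\label{eq.headline}
\Vc(\phi,\PM_m)\le8\,\Vc(\phi,P),\qquad\Vc(\phi,\PM_1)\le4m\,\Vc(\phi,P).
\end{equation}
The first inequality is the relevant one when estimators are drawn in parallel, and the second when they are drawn in series. If $P$ is positive then $\V(\phi,P)\ge\var_\pi(\phi)$, so \eqref{eq.headline} also gives $\V(\phi,\PM_m)\le15\,\V(\phi,P)$ and $\V(\phi,\PM_1)\le(8m-1)\V(\phi,P)$.

\begin{remark}
A call may also return auxiliary variables, such as the particles behind the estimate. Tilting leaves their law given the rank unchanged, so the proofs are unaffected.
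\end{remark}

An infinite asymptotic variance cannot be repaired by cleverer use of a bounded number of estimators.

\begin{corollary}
In the first case of Theorem~\ref{t.main}, $\V(\phi,\PM_1)=\infty$ implies $\V(\phi,P)=\infty$. In the second case the same is true with $\PM_1^*$ in place of $\PM_1$.
\end{corollary}

In an experiment with a large overhead per iteration, \cite{STL} observed that efficiency peaked when the estimators cost about as much as the overhead. That choice is nearly optimal on every problem, and against competitors that need not average.

\begin{corollary}
Suppose that an iteration with budget $(Q,1,m)$ costs $t_0+t_1m$, and that $s=t_0/t_1$ is a positive integer. Then, for every $m$ and every sampler with this budget covered by the first case of Theorem~\ref{t.main},
\[
(t_0+t_1s)\,\Vc(\phi,\PM_s)\le8\,(t_0+t_1m)\,\Vc(\phi,P),\qquad\phi\in L^2(\pi).
\]
\end{corollary}

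Indeed, $4(1+m/s)(t_0+t_1s)=8(t_0+t_1m)$.

\subsection{Samplers that spread their effort unevenly}

Condition \eqref{eq.budget} can be dropped if the pseudo-marginal algorithm is given the same freedom as its competitor. A \emph{pseudo-marginal jump process} with rates $(\lambda,\lambda_0)$ evolves in continuous time as follows. In state $(x,w)$, candidates arrive with intensity $\lambda(x,w;x')\,\md x'$. Each receives a weight $w'\sim\nubar_{x'}$ and is accepted with probability
\[
1\wedge\frac{w'\lambda(x',w';x)}{w\,\lambda(x,w;x')}.
\]
In addition, $\RF_s$ is applied at the constant rate $\lambda_0$. The process is $\pitil$-reversible, and we write $\Vc(\phi,\lambda)$ for its asymptotic variance.

\begin{theorem}\label{t.general}
Let a sampler satisfy Assumptions~\ref{a.exact}--\ref{a.calls} and have cap $m_0$. There is a pseudo-marginal jump process with $s=1$ such that
\[
\Vc(\phi,\lambda)\le4\,\Vc(\phi,P),\qquad\phi\in L^2(\pi).
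\]
Its rates satisfy $\lambda_0=m_0$, or $\lambda_0=0$ if the sampler is of accept--reject type, and
\[
\E_{\pitil}\{\lambda(X,W;x')\mid X=x\}=\E_\Pi\{n(S,x')+m_0\,j(S,x')\mid X=x\}.
\]
\end{theorem}

When $m_0=0$, the jump process makes on average exactly the same calls, from the same positions, in one unit of time as the sampler does in one iteration. Up to a factor of $4$, nothing is then gained by drawing more than one estimator at a point or by remembering more than one number. The rate $\lambda$ depends on $\nu$, so Theorem~\ref{t.general} identifies where gains can come from but is not a tuning rule.

\subsection{Tightness of the results}

Taking $P=\PM_1$ shows that the constant $4$ in Theorem~\ref{t.main} cannot be replaced by a number below $1$. In two classes of samplers there is no loss at all.

\begin{theorem}\label{t.exact}
Let a sampler satisfy Assumptions~\ref{a.exact}--\ref{a.calls}, and let $\phi\in L^2(\pi)$.
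\begin{enumerate}
\item Suppose that the sampler draws one candidate from $Q(x,\cdot)$, and makes at most $m$ calls there and none elsewhere. Suppose also that it is local, and that none of the distributions in Assumption~\ref{a.exact} charges the set of states from which a move is impossible. Then $\V(\phi,\PM_m)\le\V(\phi,P)$.
\item Suppose that each $\nu_x$ is concentrated on two values $0$ and $\bar z(x)$. No cap is required. Then $\Vc(\phi,\lambda)\le\Vc(\phi,P)$ for the jump process with $s=1$, $\lambda_0=0$ and $\lambda(x,w;x')=\E_\Pi\{n(S,x')\mid X=x\}$.
\end{enumerate}
\end{theorem}

The first part is an analogue of Peskun's theorem for noisy evaluations: averaging, combined with the Metropolis--Hastings rule, is best for every test function at once. The next result shows that two of our hypotheses cannot be removed.

\begin{proposition}\label{p.limits}
The first part of Theorem~\ref{t.main} is false, whatever constant replaces $4$, if either
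\begin{enumerate}
\item \eqref{eq.budget} is required only on average over the memory, given the position; or
\item reversibility is replaced by invariance in Assumption~\ref{a.exact}.
\end{enumerate}
\end{proposition}

The first counterexample is a form of importance sampling correction \citep{FV}, and it shows that the rate in Theorem~\ref{t.general} must be allowed to depend on $w$. The second is the familiar advantage of persistent motion \citep{DHN}.

\section{Examples}

\subsection{Adaptive and pooled uses of the estimators}

Any non-negative unbiased estimator of $\gamma(x)$ built from calls at $x$, with a sequentially chosen sample size if desired, defines a local accept--reject sampler with $m_0=0$. So does delayed acceptance \citep{CF} in which a few pilot estimators decide whether the others are drawn. There the cost depends on the memory, and Theorem~\ref{t.general} applies with the mean cost.

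Algorithm~2 of \cite{LL} stores nothing, and draws $N$ estimators at the candidate and $N-1$ at the current point. It has budget $(Q,1,2N-1)$. A sampler that chooses at random between proposing a move and replacing part of a stored pool of estimators falls under the second case of Theorem~\ref{t.main}. Multiple-try schemes \citep{LLW} with estimated weights fall under Theorem~\ref{t.general}.

\subsection{Bernoulli factories and approximate Bayesian computation}

The one-hit kernel studied by \cite{LL} and the two-coin algorithm of \cite{GLR} make an unbounded number of calls at both the current point and the candidate. They use two-valued estimators and have no memory, so the second part of Theorem~\ref{t.exact} applies whenever their mean cost is finite. Such kernels can be much more efficient per simulation than $\PM_1$. The theorem shows that the whole of this gain comes from where the simulations are spent, and that none comes from the acceptance mechanism.

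\section{Independent estimators versus structured estimators}

The oracle can be any simulation, including an entire particle filter \citep{ADH}. Our results then say that, within the class considered, no way of combining independent filters is much better than averaging them. They say nothing against increasing the number of particles, which changes the oracle. Nor do they apply to the correlated pseudo-marginal method \citep{DDP}, which reuses random numbers across points. For an exact reversible algorithm with a given proposal and budget, large gains over averaging have to come from structure of this kind.

Two questions are left open. We do not know whether the constant $4$ in Theorem~\ref{t.general} can be lowered to $1$. We also do not know what should replace the cap $m_0$ when the number of calls at the current point is unbounded and the estimator takes more than two values.

\begin{thebibliography}{99}

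\bibitem[Andrieu et al.(2010)]{ADH}
Andrieu, C., Doucet, A. and Holenstein, R. (2010). Particle Markov chain Monte Carlo methods. \emph{J. R. Statist. Soc. B} 72, 269--342.

\bibitem[Andrieu and Roberts(2009)]{AR}
Andrieu, C. and Roberts, G. O. (2009). The pseudo-marginal approach for efficient Monte Carlo computations. \emph{Ann. Statist.} 37, 697--725.

\bibitem[Andrieu and Vihola(2016)]{AV}
Andrieu, C. and Vihola, M. (2016). Establishing some order amongst exact approximations of MCMCs. \emph{Ann. Appl. Probab.} 26, 2661--2696.

\bibitem[Beaumont(2003)]{Beaumont}
Beaumont, M. A. (2003). Estimation of population growth or decline in genetically monitored populations. \emph{Genetics} 164, 1139--1160.

\bibitem[Bornn et al.(2017)]{BPSW}
Bornn, L., Pillai, N. S., Smith, A. and Woodard, D. (2017). The use of a single pseudo-sample in approximate Bayesian computation. \emph{Statist. Comput.} 27, 583--590.

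\bibitem[Caracciolo et al.(1990)]{CPS}
Caracciolo, S., Pelissetto, A. and Sokal, A. D. (1990). Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. \emph{J. Statist. Phys.} 60, 1--53.

\bibitem[Christen and Fox(2005)]{CF}
Christen, J. A. and Fox, C. (2005). Markov chain Monte Carlo using an approximation. \emph{J. Comput. Graph. Statist.} 14, 795--810.

\bibitem[Cox(1984)]{Cox}
Cox, D. C. (1984). Some sharp martingale inequalities related to Doob's inequality. In \emph{Inequalities in Statistics and Probability}, IMS Lecture Notes 5, 78--83.

\bibitem[Deligiannidis et al.(2018)]{DDP}
Deligiannidis, G., Doucet, A. and Pitt, M. K. (2018). The correlated pseudomarginal method. \emph{J. R. Statist. Soc. B} 80, 839--870.

\bibitem[Diaconis et al.(2000)]{DHN}
Diaconis, P., Holmes, S. and Neal, R. M. (2000). Analysis of a nonreversible Markov chain sampler. \emph{Ann. Appl. Probab.} 10, 726--752.

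\bibitem[Franks and Vihola(2020)]{FV}
Franks, J. and Vihola, M. (2020). Importance sampling correction versus standard averages of reversible MCMCs in terms of the asymptotic variance. \emph{Stoch. Process. Appl.} 130, 6157--6183.

\bibitem[Gon\c{c}alves et al.(2017)]{GLR}
Gon\c{c}alves, F. B., {\L}atuszy\'nski, K. and Roberts, G. O. (2017). Barker's algorithm for Bayesian inference with intractable likelihoods. \emph{Braz. J. Probab. Stat.} 31, 732--745.

\bibitem[Halmos(1946)]{Halmos}
Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.

\bibitem[Jacob and Thiery(2015)]{JT}
Jacob, P. E. and Thiery, A. H. (2015). On nonnegative unbiased estimators. \emph{Ann. Statist.} 43, 769--784.

\bibitem[Johndrow et al.(2020)]{JPS}
Johndrow, J. E., Pillai, N. S. and Smith, A. (2020). No free lunch for approximate MCMC. arXiv:2010.12514.

\bibitem[Kipnis and Varadhan(1986)]{KV}
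Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. \emph{Commun. Math. Phys.} 104, 1--19.

\bibitem[Lee and {\L}atuszy\'nski(2014)]{LL}
Lee, A. and {\L}atuszy\'nski, K. (2014). Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. \emph{Biometrika} 101, 655--671.

\bibitem[Liu et al.(2000)]{LLW}
Liu, J. S., Liang, F. and Wong, W. H. (2000). The multiple-try method and local optimization in Metropolis sampling. \emph{J. Am. Statist. Assoc.} 95, 121--134.

\bibitem[Maire et al.(2014)]{MDO}
Maire, F., Douc, R. and Olsson, J. (2014). Comparison of asymptotic variances of inhomogeneous Markov chains with application to Markov chain Monte Carlo methods. \emph{Ann. Statist.} 42, 1483--1510.

\bibitem[Peskun(1973)]{Peskun}
Peskun, P. H. (1973). Optimum Monte-Carlo sampling using Markov chains. \emph{Biometrika} 60, 607--612.

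\bibitem[Pozza and Zanella(2024)]{PZ}
Pozza, F. and Zanella, G. (2024). On the fundamental limitations of multiproposal Markov chain Monte Carlo algorithms. arXiv:2410.23174.

\bibitem[Sherlock et al.(2017)]{STL}
Sherlock, C., Thiery, A. H. and Lee, A. (2017). Pseudo-marginal Metropolis--Hastings sampling using averages of unbiased estimators. \emph{Biometrika} 104, 727--734. arXiv:1610.09788.

\bibitem[Tierney(1998)]{Tierney}
Tierney, L. (1998). A note on Metropolis--Hastings kernels for general state spaces. \emph{Ann. Appl. Probab.} 8, 1--9.

\bibitem[Zhang et al.(2020)]{ZCD}
Zhang, R., Cooper, A. F. and De Sa, C. (2020). Asymptotically optimal exact minibatch Metropolis--Hastings. \emph{Adv. Neural Inf. Process. Syst.} 33. arXiv:2006.11677.

\end{thebibliography}

\appendix
\section*{Appendix}

Rescale $\md x$ so that $\gamma=\pi$, and assume that $\pi(\phi)=0$. If the sampler has a cap, add ignored calls so that it makes exactly $m_0$ calls at its current position. This changes neither its kernels nor $n$.

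Throughout, $(S_0,S_1)$ is a stationary transition under $\nu$. Its positions are $X_0$ and $X_1$, its calls are at $Y_1,\ldots,Y_N$ with ranks $U_1,\ldots,U_N$, and $M=\{X_1\ne X_0\}$. Let $\varrho$ be the smallest rank among the calls at $X_1$, with $\varrho=1$ if there are none, and set $\kappa_a=\pr(\varrho\le a\mid S_0,S_1)$ for $a\in(0,1)$. Each rank is uniform given everything that precedes it, including the decision to make the call. Counting the calls with rank at most $a$ therefore gives
\begin{equation}\label{eq.wald}
\E(\kappa_a;X_1\in A\mid S_0)\le a\int_An(S_0,x')\,\md x'\quad(X_0\notin A),\qquad
\E(\kappa_a;M^c\mid S_0)\le1\wedge m_0a .
\end{equation}

For a tilt $(B,h)$, define
\[
\ell^B=\prod_{i\le N:\,Y_i\in B}h(U_i),\qquad L^B(S_0,S_1)=\E(\ell^B\mid S_0,S_1),\qquad\gamma^h(x)=\int_0^1z_x(u)h(u)\,\md u .
\]
Let $\Gamma^B$ be the multiple of $\Pi^{B,h}$ whose position density is $\gamma^h$ on $B$ and $\pi$ elsewhere. Let $R^B$ be the density of the part of $\Gamma^B$ that is absolutely continuous with respect to $\Pi$.

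Finally, fix a refining sequence of finite partitions of $\sX$ that separates points, and whose largest cell probability under $\pi$ tends to zero. Such a sequence is obtained by embedding $\sX$ in $[0,1]$ and taking dyadic intervals. Write $B_r(x)$ for the cell of the $r$th partition that contains $x$.

\begin{lemma}\label{l.balance}
For each $h$:
\begin{enumerate}
\item[(a)] $R^B(S_0)L^B(S_0,S_1)=R^B(S_1)L^B(S_1,S_0)$ almost surely;
\item[(b)] $\E\{R^B(S_0)\mid X_0=x\}\le\gamma^h(x)/\pi(x)$ for $\pi$-almost every $x\in B$;
\item[(c)] $R^{B_r(X_1)}(S_0)\to1$ in probability on $M$ as $r\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
The likelihood ratio of a terminating iteration is $\ell^B$. Hence the tilted kernel is $P^B(\sigma,\md\sigma')=L^B(\sigma,\sigma')P(\sigma,\md\sigma')$ for $\Pi$-almost every $\sigma$. The part of $\Gamma^B\otimes P^B$ that is absolutely continuous with respect to $\Pi\otimes P$ thus has density $R^B(\sigma)L^B(\sigma,\sigma')$. Both measures are symmetric by Assumption~\ref{a.exact}, so both parts of the Lebesgue decomposition are symmetric. This proves (a). Part (b) holds because $R^B\Pi\le\Gamma^B$.

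The total mass of $\Gamma^B$ tends to $1$ as $\pi(B)\to0$. By Assumption~\ref{a.stable},
\[
\iint|R^{B_r(x')}(\sigma)-1|\,\Pi(\md\sigma)\pi(\md x')=\sum_B\pi(B)\,\Pi(|R^B-1|)\to0,
\]
where the sum is over the $r$th partition. The law of $(S_0,X_1)$ on $M$ is $\Pi(\md\sigma)j(\sigma,x')\,\md x'$, and $\pi(X_1)>0$ almost surely. This law is therefore absolutely continuous with respect to $\Pi\otimes\pi$, and (c) follows.
\end{proof}

The next lemma removes the ranks below $a$ at a single position. Write $\gamma_a(x)=(1-a)^{-1}\int_a^1z_x(u)\,\md u$.

\begin{lemma}\label{l.trim}
Suppose that the sampler has cap $m_0$. There are measurable functions $R_a:\sS\to[0,1]$, non-increasing and right-continuous in $a\in(0,1)$, such that $\E\{R_a(S_0)\mid X_0\}\le\gamma_a(X_0)/\pi(X_0)$ and, almost surely,
\begin{equation}\label{eq.R}
R_a(S_1)\ge(1-\kappa_a)R_a(S_0)\ \text{ on }M^c,\qquad
R_a(S_1)\ge(1-\kappa_a)(1-a)^{m_0}\ \text{ on }M.
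\end{equation}
\end{lemma}

\begin{proof}
Fix a rational $a$. For $\epsilon\in(0,1)$, let
\begin{equation}\label{eq.h}
h=\epsilon\ \text{ on }(0,a],\qquad h=\theta_\epsilon=\frac{1-\epsilon a}{1-a}\ \text{ on }(a,1).
\end{equation}
Let $D_r$ be the event that some call falls in $B_r(X_0)\setminus\{X_0\}$. Since $N<\infty$, we have $\pr(D_r)\to0$. The partial products of $\ell^{B_r(X_0)}$ form a non-negative martingale, which is at most $\theta_\epsilon^{m_0}$ until the first such call. Stopping just before that call gives $\E(\ell^{B_r(X_0)};D_r)\le\theta_\epsilon^{m_0}\pr(D_r)$. By the exchangeability of $(S_0,S_1)$,
\begin{equation}\label{eq.upper}
L^{B_r(X_1)}(S_1,S_0)\le\theta_\epsilon^{m_0}+\delta_r,\qquad\text{where }\delta_r\ge0\text{ and }\E(\delta_r)\to0 .
\end{equation}
Let $\kappa_{a,r}$ be the probability, given $(S_0,S_1)$, that some call in $B_r(X_1)$ has rank at most $a$. Then $\kappa_{a,r}\downarrow\kappa_a$. Since $\theta_\epsilon\ge1$ and exactly $m_0$ calls are made at $X_0$,
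\begin{equation}\label{eq.lower}
L^{B_r(X_1)}(S_0,S_1)\ge(1-\kappa_{a,r})\theta_\epsilon^{m_0}\ \text{ on }M^c,\qquad
L^{B_r(X_1)}(S_0,S_1)\ge1-\kappa_{a,r}\ \text{ on }M.
\end{equation}

Choose a sequence of pairs $(\epsilon,r)$ with $\epsilon\downarrow0$, and with $r\uparrow\infty$ so fast that, almost surely, $\delta_r\to0$ and $R^{B_r(X_1)}(S_0)\to1$ on $M$. For a state $\sigma$ with position $x$, let $R'_a(\sigma)$ be the lower limit of $R^{B_r(x)}(\sigma)$ along this sequence. Insert \eqref{eq.upper} and \eqref{eq.lower} into Lemma~\ref{l.balance}(a) with $B=B_r(X_1)$. As $\theta_\epsilon\to(1-a)^{-1}$, we obtain \eqref{eq.R} for $R'_a$. Since $\gamma^h\to\gamma_a$, Lemma~\ref{l.balance}(b) and Fatou's lemma give the bound on its conditional mean.

For real $a$, let $R_a$ be the right-continuous version of $a\mapsto1\wedge\inf\{R'_{a'}:a'\le a,\ a'\text{ rational}\}$. The inequalities \eqref{eq.R} persist because $1-\kappa_a$ and $(1-a)^{m_0}$ are non-increasing, right-continuous and at most $1$. The bound on the mean persists because $\gamma_a$ is continuous in $a$.
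\end{proof}

Now fix $s$, and put $\iota=0$ if $s=1$ and $\iota=1$ otherwise. For $W\sim\nubar_x$ and $\beta\in(0,1)$, define
\[
p_x(t)=\pr(W>t),\qquad w_x(\beta)=\inf\{t\ge0:p_x(t)\le\beta\},\qquad
G_x(\beta)=\E\{W\wedge w_x(\beta)\}=\int_0^{w_x(\beta)}p_x(t)\,\md t .
\]
The function $a(\beta)=\beta/\{s-(s-1)\beta\}$ is an increasing bijection of $(0,1)$, and
\begin{equation}\label{eq.abeta}
(1-\iota\beta)\,a(\beta)\le\beta/s .
\end{equation}

\begin{lemma}\label{l.overshoot}
For all $x$ and $\beta$, $(1-\iota\beta)\gamma_{a(\beta)}(x)\le G_x(\beta)$.
\end{lemma}

\begin{proof}
We drop $x$ from the notation. If $s=1$, then $G(\beta)=\beta z(\beta)+(1-\beta)\gamma_\beta\ge\gamma_\beta$.

In general, put $a=a(\beta)$ and $t=w(\beta)$, and write $W=(Z_1+\cdots+Z_s)/s$. The variables $Z_i\wedge z(a)$ have mean $\mu=az(a)+(1-a)\gamma_a$. Let $\Sigma_i$ be the sum of the first $i$ of them, divided by $s$. Since $\Sigma_s\le W$, these sums exceed $t$ with probability at most $\beta$. When they first do so, the overshoot is at most $z(a)/s$, and at most $s-1$ independent terms remain. Hence $\E(\Sigma_s-t)_+\le\beta\{z(a)+(s-1)\mu\}/s$. With $\vartheta=1-\beta(s-1)/s$ we have $a\vartheta=\beta/s$, and so
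\[
G(\beta)\ge\mu-\E(\Sigma_s-t)_+\ge\vartheta\mu-\beta z(a)/s=\vartheta(1-a)\gamma_a=(1-\beta)\gamma_a .\qedhere
\]
\end{proof}

If $(X,W)\sim\pitil$ and $\tau$ is uniform on $(0,W)$, then $(X,\tau)$ has density $p_x(t)$. We now attach a level with exactly this law to the state of the sampler.

\begin{lemma}\label{l.level}
Suppose that the sampler has cap $m_0$. There is a Markov kernel from $\sS$ to $[0,\infty)$ with the following properties. If $S\sim\Pi$ has position $X$, and $\tau$ is drawn from the kernel given $S$, then $(X,\tau)$ has density $p_x(t)$. Moreover $H_\beta(\sigma)=\pr\{p_X(\tau)>\beta\mid S=\sigma\}$ satisfies, almost surely and for all $\beta\in(0,1)$,
\begin{equation}\label{eq.H}
\begin{aligned}
H_\beta(S_1)&\ge(1-\kappa_{a(\beta)})H_\beta(S_0)&&\text{on }M^c,\\
H_\beta(S_1)&\ge(1-\iota\beta)(1-\kappa_{a(\beta)})\{1-a(\beta)\}^{m_0}&&\text{on }M.
\end{aligned}
\end{equation}
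\end{lemma}

\begin{proof}
By Lemma~\ref{l.trim}, the functions $H^0_\beta=(1-\iota\beta)R_{a(\beta)}$ satisfy \eqref{eq.H}. Draw $\xi\in[0,1]$ with $\pr(\xi>\beta\mid S)=H^0_\beta(S)$. By Lemmas~\ref{l.trim} and \ref{l.overshoot},
\begin{equation}\label{eq.dom}
\pr(\xi>\beta\mid X=x)\le G_x(\beta)/\pi(x).
\end{equation}
Given $S$, with position $x$, and given $\xi=u$, draw $V$ uniformly between $\pr(\xi>u\mid X=x)$ and $\pr(\xi\ge u\mid X=x)$. Then $V$ is uniform on $(0,1)$ given $X$. Define $\tau$ by $\int_0^\tau p_X(t)\,\md t=V\pi(X)$. Since $\int_0^\infty p_x(t)\,\md t=\pi(x)$, the pair $(X,\tau)$ has the required density.

The event $p_x(\tau)>\beta$ is the same as $\tau<w_x(\beta)$, and hence as $V<G_x(\beta)/\pi(x)$. Therefore, almost surely,
\[
H_\beta(S)=\E\{\psi_X(\xi)\mid S\},\qquad\psi_x(u)=\pr\{V\le G_x(\beta)/\pi(x)\mid X=x,\ \xi=u\}.
\]
The function $\psi_x$ is non-decreasing, and by \eqref{eq.dom} it equals $1$ for $u>\beta$. It is thus a mixture of indicators of intervals $I$ with $(\beta,1]\subseteq I\subseteq[0,1]$, with mixing weights that depend only on $x$ and $\beta$. Each function $\pr(\xi\in I\mid S=\cdot\,)$ is $1$, or $H^0_\alpha$ for some $\alpha\le\beta$, or a limit of such functions. All of these satisfy \eqref{eq.H} with the coefficients belonging to $\beta$, because those coefficients are non-increasing in $\beta$ and at most $1$. So does the mixture, since $X_0=X_1$ on $M^c$. This proves \eqref{eq.H} for rational $\beta$, and right-continuity extends it to all $\beta$.
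\end{proof}

For bounded $g$ on $\sX\times[0,\infty)$ and $\beta\in(0,1]$, let $f_x(\beta)$ and $v_x(\beta)$ be the mean and variance of $g\{x,w_x(U)\}$ when $U$ is uniform on $(0,\beta)$. If $\beta=p_x(t)$, these are the mean and variance of $g(x,W)$ given $W>t$. The last lemma is Hardy's inequality with a boundary term; \cite{Cox} gives the martingale version.

\begin{lemma}\label{l.hardy}
For $d\ge0$,
\[
\int_0^\beta\Big(d+\int_u^\beta|f_x'|\Big)^2\md u\le\beta\{2d^2+4v_x(\beta)\}.
\]
\end{lemma}

\begin{proof}
Almost everywhere, $uf_x'(u)=g\{x,w_x(u)\}-f_x(u)$, and the derivative of $uv_x(u)$ is the square of this quantity. Hence $\int_0^\beta u^2f_x'(u)^2\,\md u=\beta v_x(\beta)$. The function $D(u)=d+\int_u^\beta|f_x'|$ grows at most logarithmically as $u\downarrow0$. Integrating by parts,
\[
\int_0^\beta D^2=\beta d^2+2\int_0^\beta uD(u)|f_x'(u)|\,\md u\le\beta d^2+\frac12\int_0^\beta D^2+2\beta v_x(\beta).\qedhere
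\]
\end{proof}

\begin{proof}[Proof of Theorems~\ref{t.main} and \ref{t.general}]
\emph{The jump process.} With $(S,X,\tau)$ as in Lemma~\ref{l.level}, set
\[
\Lambda=\iota j+\frac{m_0j+n}{s},\qquad
\Lbar(x,t;x')=\E\{\Lambda(S,x')\mid X=x,\tau=t\},\qquad
y_{xx'}(w)=\int_0^w\Lbar(x,t;x')\,\md t,
\]
where $\Lbar=0$ if $p_x(t)=0$. Take $\lambda(x,w;x')=y_{xx'}(w)/w$ and $\lambda_0=\iota+m_0/s$. Then
\begin{equation}\label{eq.cost}
\E_{\pitil}\{\lambda(X,W;x')\mid X=x\}=\frac1{\pi(x)}\int_0^\infty p_x(t)\Lbar(x,t;x')\,\md t=\E\{\Lambda(S,x')\mid X=x\}.
\end{equation}
In particular the mean jump rate is finite, and for almost every $(x,x')$ the function $y_{xx'}$ is finite wherever $p_x>0$.

The Dirichlet form of the process is $\Dir_1+\lambda_0\Dir_{\RF_s}$, where
\[
\Dir_1(g)=\frac12\iint\E\big[\{y_{xx'}(W)\wedge y_{x'x}(W')\}\{g(x,W)-g(x',W')\}^2\big]\,\md x\,\md x'
\]
and $W\sim\nubar_x$ and $W'\sim\nubar_{x'}$ are independent. Put $\beta_{xx'}(\eta)=\pr\{y_{xx'}(W)>\eta\}$. The event here has the form $\{W>t\}$, because $y_{xx'}$ is continuous and non-decreasing. Abbreviate $\beta=\beta_{xx'}(\eta)$ and $\beta'=\beta_{x'x}(\eta)$. The identity $y\wedge y'=\int_0^\infty1\{y>\eta,\,y'>\eta\}\,\md\eta$ gives
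\begin{align}
\Dir_1(g)&=\frac12\iiint\beta\beta'\big[\{f_x(\beta)-f_{x'}(\beta')\}^2+v_x(\beta)+v_{x'}(\beta')\big]\,\md\eta\,\md x\,\md x',\label{eq.E1}\\
\Dir_{\RF_s}(g)&=\iint p_x(t)^2\,v_x\{p_x(t)\}\,\md t\,\md x.\label{eq.E0}
\end{align}

\emph{The test function.} For bounded $g$, define $Tg(\sigma)=\E[f_X\{p_X(\tau)\}\mid S=\sigma]$. Then
\begin{equation}\label{eq.linear}
\Pi(\phi\,Tg)=\iint\phi(x)\,\E\{g(x,W);W>t\}\,\md t\,\md x=\pitil(\phi g).
\end{equation}
Given $(S_0,S_1)$, draw levels $\tau_0$ and $\tau_1$ from the kernel of Lemma~\ref{l.level}, independently on $M$ and by the quantile coupling on $M^c$. The pairs $(S_0,\tau_0)$ and $(S_1,\tau_1)$ are exchangeable. Put $b_i=p_{X_i}(\tau_i)\in(0,1]$ and $\Delta=f_{X_0}(b_0)-f_{X_1}(b_1)$. By Jensen's inequality,
\begin{equation}\label{eq.jensen}
\Dir_P(Tg)\le\tfrac12\E(\Delta^2;M)+\tfrac12\E(\Delta^2;M^c).
\end{equation}

\emph{Transitions that move.} On $M$, \eqref{eq.H} gives $1-H_u(S_1)\le\iota u+(1-\iota u)\{\kappa_{a(u)}+m_0a(u)\}$. Combine this with \eqref{eq.wald} and \eqref{eq.abeta}, and use the conditional independence of the levels. For $A\not\ni X_0$ we obtain
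\[
\pr(X_1\in A,\ b_1\le u\mid S_0,\tau_0)\le u\int_A\Lambda(S_0,x')\,\md x' .
\]
This also holds at $u=1$, since $j\le\Lambda$. A non-increasing function is a superposition of indicators of initial intervals. So, for any $\Phi(x',u)\ge0$ that is non-increasing in $u$,
\begin{equation}\label{eq.up}
\E\{\Phi(X_1,b_1);M\mid X_0,\tau_0\}\le\int\Lbar(X_0,\tau_0;x')\int_0^1\Phi(x',u)\,\md u\,\md x'.
\end{equation}

Let $\eta_0=y_{X_0X_1}(\tau_0)$ and $\eta_1=y_{X_1X_0}(\tau_1)$. We have $\beta_{xx'}\{y_{xx'}(t)\}=p_x(t)$ unless $y_{xx'}$ is constant just to the right of $t$, and such $t$ form a null set for $\Lbar(x,t;x')\,\md t$. By \eqref{eq.up}, $b_0=\beta_{X_0X_1}(\eta_0)$ almost surely on $M$. By exchangeability, $b_1=\beta_{X_1X_0}(\eta_1)$ as well. On $M\cap\{\eta_0\le\eta_1\}$ it follows that $b_1\le\beta'=\beta_{X_1X_0}(\eta_0)$, and hence that
\[
\Delta^2\le1\{b_1\le\beta'\}\Big(|f_{X_0}(b_0)-f_{X_1}(\beta')|+\int_{b_1}^{\beta'}|f_{X_1}'|\Big)^2 .
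\]
For fixed $(X_0,\tau_0,X_1)$, the right-hand side is non-increasing in $b_1$. Apply \eqref{eq.up} and Lemma~\ref{l.hardy}, integrate against the density $p_x(t)$ of $(X_0,\tau_0)$, and substitute $\eta=y_{xx'}(t)$. This yields
\begin{align*}
\tfrac12\E(\Delta^2;M)&\le\E(\Delta^2;M,\ \eta_0\le\eta_1)\\
&\le\iiint\beta\beta'\big[2\{f_x(\beta)-f_{x'}(\beta')\}^2+4v_{x'}(\beta')\big]\,\md\eta\,\md x\,\md x'=4\,\Dir_1(g).
\end{align*}
The first step uses exchangeability. The last uses \eqref{eq.E1} and the symmetry between $x$ and $x'$.

\emph{Transitions that do not move.} Let $u<\alpha$. On $M^c$, the quantile coupling and \eqref{eq.H} give
\[
\pr(b_0>\alpha,\ b_1\le u\mid S_0,S_1)=\{H_\alpha(S_0)-H_u(S_1)\}_+\le\kappa_{a(u)}H_\alpha(S_0).
\]
By \eqref{eq.abeta}, $1\wedge m_0a(u)\le\iota u+(1-\iota u)m_0a(u)\le\lambda_0u$. It follows from \eqref{eq.wald} that
\[
\pr(M^c,\ b_0>\alpha,\ b_1\le u\mid X_0)\le\lambda_0u\,\pr(b_0>\alpha\mid X_0).
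\]
Write $f=f_{X_0}$. When $b_1<b_0$ we have $|\Delta|\le\int_{b_1}^{b_0}|f'|$. Therefore
\begin{align*}
\tfrac12\E(\Delta^2;M^c)&=\E(\Delta^2;M^c,\ b_1<b_0)
\le2\,\E\iint_{u<\alpha}|f'(u)f'(\alpha)|\,1\{M^c,\ b_1\le u,\ \alpha<b_0\}\,\md u\,\md\alpha\\
&\le2\lambda_0\,\E\iint_{u<\alpha<b_0}u\,|f'(u)f'(\alpha)|\,\md u\,\md\alpha
=\lambda_0\,\E\int_0^{b_0}\Big(\int_u^{b_0}|f'|\Big)^2\md u\\
&\le4\lambda_0\,\E\{b_0v_{X_0}(b_0)\}=4\lambda_0\,\Dir_{\RF_s}(g),
\end{align*}
by Lemma~\ref{l.hardy} and \eqref{eq.E0}. If the sampler is of accept--reject type, then $b_0=b_1$ on $M^c$. If $m_0=0$, then $\kappa_a=0$ on $M^c$. In both cases $\E(\Delta^2;M^c)=0$, and we may take $\lambda_0=0$.

\emph{Conclusion.} By \eqref{eq.jensen},
\begin{equation}\label{eq.compare}
\Dir_P(Tg)\le4\{\Dir_1(g)+\lambda_0\Dir_{\RF_s}(g)\}.
\end{equation}
Use the test function $Tg/4$ in \eqref{eq.var}, apply \eqref{eq.linear} and \eqref{eq.compare}, and take the supremum over $g$. This gives $\Vc(\phi,P)\ge\Vc(\phi,\lambda)/4$. With $s=1$ and \eqref{eq.cost}, Theorem~\ref{t.general} follows.

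Under \eqref{eq.budget} we have $\Lambda\le kc_sq$ and $\lambda_0\le c_s$. Thus $y_{xx'}(w)\le kc_s\,w\,q(x,x')$, and so $\Dir_1\le kc_s\Dir_{\PM_s}$. The right-hand side of \eqref{eq.compare} is therefore at most $4(k+1)c_s\Dir_{\PM_s^*}(g)$ in general, and at most $4kc_s\Dir_{\PM_s}(g)$ when $\lambda_0=0$. Theorem~\ref{t.main} follows from \eqref{eq.var} and \eqref{eq.linear} in the same way.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.exact}]
For part 1, add ignored calls so that exactly $m$ are made at the candidate. Fix $h$, and write $R^h$ for $R^B$ with $B=\sX$. By locality, $\Gamma^B$ coincides with $\Gamma^\sX$ on states with position in $B$, and with $\Pi$ on all others. Accordingly $R^B$ equals $R^h$ on the former and $1$ on the latter.

The singular part of $\Gamma^B\otimes P^B$ is symmetric, and its first position lies in $B$, so its second position does too. The measures $P^B(\sigma,\cdot)$ and $P(\sigma,\cdot)$ are equivalent. Letting $B$ range over all cells, we see that the singular part of $\Gamma^\sX$ is carried by states from which a move is impossible. It therefore vanishes, and
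\begin{equation}\label{eq.mass}
\E\{R^h(S_0)\mid X_0=x\}=\gamma^h(x)/\pi(x).
\end{equation}

On $M$, apply Lemma~\ref{l.balance}(a) to a cell $B$ that contains $X_1$ but not $X_0$. For such a cell, $R^B(S_0)=L^B(S_1,S_0)=1$. On $M^c$, apply it to $B_r(X_0)$, and note that both likelihood ratios tend to $1$ by bounded convergence. We obtain
\begin{equation}\label{eq.moments}
R^h(S_1)=\E\Big\{\prod_{i=1}^mh(U_i)\,\Big|\,S_0,S_1\Big\}\ \text{ on }M,\qquad R^h(S_1)=R^h(S_0)\ \text{ on }M^c .
\end{equation}

Let $h$ range over the countable family of positive step densities with rational values and break points. By polarisation, the integrals of $\prod_ih(u_i)$ determine a symmetric probability measure on $(0,1)^m$; this is the completeness argument of \cite{Halmos}. Let $K(\sigma,\cdot)$ be the law of the randomly permuted ranks given $M$ and $S_1=\sigma$. It is defined $\Pi$-almost everywhere, because $\pr(M\mid S_1)>0$ by reversibility. By \eqref{eq.moments}, $\int\prod_ih(u_i)\,K(\sigma,\md u)=R^h(\sigma)$. Equations \eqref{eq.mass} and \eqref{eq.moments} now have three consequences.
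\begin{itemize}
\item On $M$, the permuted ranks have law $K(S_1,\cdot)$ given $(S_0,S_1)$.
\item On $M^c$, $K(S_0,\cdot)=K(S_1,\cdot)$.
\item Given $X_0=x$, the mean of $K(S_0,\cdot)$ has density $A_x(u)/\pi(x)$, where $A_x(u)=m^{-1}\sum_iz_x(u_i)$.
\end{itemize}

Take $s=m$ and $Tg(\sigma)=\int g\{x,A_x(u)\}K(\sigma,\md u)$. The third consequence gives $\Pi(\phi\,Tg)=\pitil(\phi g)$, and the second gives $Tg(S_0)=Tg(S_1)$ on $M^c$. Let $W_0=A_{X_0}(U')$, where $U'\sim K(S_0,\cdot)$ is conditionally independent of the iteration, and let $W_1$ be the average of the $m$ estimates actually drawn. By the first consequence, the law of $\{(X_0,W_0),(X_1,W_1)\}$ on $M$ is symmetric. Its density with respect to $\nubar_x(\md w)\nubar_{x'}(\md w')\,\md x\,\md x'$ is at most $wq(x,x')$, and so, by symmetry, at most $wq(x,x')\wedge w'q(x',x)$. Jensen's inequality gives $\Dir_P(Tg)\le\Dir_{\PM_m}(g)$, and \eqref{eq.var} completes the proof.

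For part 2, let $p(x)=\nu_x(0,\infty)$, so that $\pi(x)=\bar z(x)p(x)$. Take $h$ as in \eqref{eq.h}. If $p(x)\le a$ then $\gamma^h(x)=\epsilon\pi(x)$. Since $\E\{L^B(S_1,S_0)\mid S_1\}\le1$, parts (a) and (b) of Lemma~\ref{l.balance} give
\[
\E\{R^B(S_0)L^B(S_0,S_1);X_1\in B,\ p(X_1)\le a\}\le\epsilon\,\pi(B).
\]
Sum over the cells of the $r$th partition and let $r\to\infty$. The bound on $M$ in \eqref{eq.lower} does not use a cap. Together with Lemma~\ref{l.balance}(c) and Fatou's lemma, it shows that $\pr\{M,\ p(X_1)\le a<\varrho\}\le\epsilon$. As $\epsilon$ and the rational $a$ are arbitrary, $\varrho\le p(X_1)$ almost surely on $M$.

Write $\lambda(x;x')=\E\{n(S_0,x')\mid X_0=x\}$. Counting calls as in \eqref{eq.wald}, the density of $(X_0,X_1)$ on $M$ is at most $\pi(x)\lambda(x;x')p(x')$. By symmetry it is at most
\[
p(x)p(x')\{\bar z(x)\lambda(x;x')\wedge\bar z(x')\lambda(x';x)\},
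\]
which is the stationary rate at which the jump process moves from $x$ to $x'$. The state of that process is a function of its position, so the result follows from \eqref{eq.var}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p.limits}]
Let $\sX=\mathbb{R}/\mathbb{Z}$, let $Q$ add a uniform variable on $(-\delta,\delta)$, and let $\phi$ be the cosine of period one. Then $\Vc(\phi,Q)\to\infty$ as $\delta\to0$. In both examples the target is uniform.

For part 1, let $\nu_x$ be the law of a variable $W$ with mean $1$ that equals $\epsilon$ with probability $1-\epsilon$ and takes one larger value otherwise. For an independent copy $W'$ we have $\E(W\wedge W')\le2\epsilon$. Test functions of $x$ alone in \eqref{eq.var} give $\Vc(\phi,\PM_1)\ge\Vc(\phi,Q)/(2\epsilon)$.

Consider the sampler that, from $(x,w)$, does nothing with probability $1-\epsilon/w$. Otherwise it draws $x'\sim Q(x,\cdot)$, obtains one estimate $w'$ there and moves to $(x',w')$. Under any tilt $\nu'$ it is reversible with respect to $w\,\nu'_x(\md w)\,\md x$, so it is exact and local. Since $n=j=\epsilon q/w$, it satisfies \eqref{eq.budget} on average with $k=\epsilon$, $m=1$ and $m_0=0$.

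Write $g(x,w)=g_1(x)+g_2(x,w)$ with $\E\{g_2(x,W)\}=0$. For $X\sim\pi$ independent of $W$,
\[
\Dir_P(g)=\epsilon\big[\Dir_Q(g_1)+\E\{g_2(X,W)^2\}\big],\qquad
\pitil(\phi g)=\pi(\phi g_1)+\E\{\phi(X)(W-1)g_2(X,W)\}.
\]
By \eqref{eq.var}, $\epsilon\Vc(\phi,P)=\Vc(\phi,Q)+2\var(W)\var_\pi(\phi)$. The lower limit of $\Vc(\phi,\PM_1)/\{k\Vc(\phi,P)\}$ as $\delta\to0$ is therefore at least $1/(2\epsilon)$, which is arbitrarily large.

For part 2, let the oracle always return $1$. Tilting then has no effect, and $\PM_1=Q$. Consider the sampler that adds a uniform variable $J$ on $(0,\delta)$ to its position, making one call at the new point. It leaves $\pi$ invariant and has budget $(Q,2,1)$. If $\chi$ is the first Fourier coefficient of the law of $J$, then as $\delta\to0$,
\[
\frac{\Vc(\phi,P)}{\var_\pi(\phi)}=2\,\mathrm{Re}\,\frac1{1-\chi}\longrightarrow\frac{\E(J^2)}{\{\E(J)\}^2}=\frac43,
\]
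whereas $\Vc(\phi,\PM_1)\to\infty$.
\end{proof}

\end{document}
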